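# On convergence of the maximum block improvement method with degenerate block problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum block improvement (MBI) method solves all block subproblems of an optimization problem and accepts the best solution. The convergence theorem of Li, Uschmajew and Zhang for this method requires uniformly well conditioned subproblems. We remove that requirement for objectives $J\circ\tau$, where $\tau$ is any multi-affine tensor format and $J$ is real-analytic with positive definite Hessian and compact sublevel sets. Convex semialgebraic block constraints are allowed. If the parameters grow more slowly than every power of the iteration number, then the sequence of represented tensors has finite length. It converges at an algebraic rate to a tensor with a stationary representation. The proof rests on a Łojasiewicz inequality for the block improvement whose constant depends polynomially on the size of the parameters. For nonnegative canonical approximation of any order and rank, the growth condition holds for all data and all starting points. Two explicit examples show that bounded parameters need not converge, and that linear growth of the parameters can destroy the convergence of the tensors. For least squares problems in an arbitrary nonnegative format with generic data, the tensors converge without a growth condition.

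**Key words.** maximum block improvement, block coordinate descent, Łojasiewicz inequality, low-rank tensor approximation, nonnegative tensor factorization, convergence

**AMS subject classifications.** 90C26, 65K05, 15A69, 32B20, 49M27

## 1. Introduction

Many optimization problems become easy once all but one group of variables are frozen. Block coordinate descent methods exploit this by minimizing over one group at a time. Low-rank tensor optimization is a standard example. There one minimizes $f=J\circ\tau$, where $J$ is a convex function of a tensor and $\tau$ assembles the tensor from several blocks of parameters. For quadratic $J$, visiting the blocks cyclically gives the alternating least squares (ALS) method. Always updating the block that lowers $f$ the most gives the *maximum block improvement* (MBI) method of Chen, He, Li and Zhang [6], who showed that its cluster points are stationary.

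Convergence of the whole MBI sequence was proved by Li, Uschmajew and Zhang [14, Theorem 2.3 and Corollary 2.4]. Besides a Łojasiewicz inequality, they assume that the block subproblems are strongly convex with uniformly bounded condition numbers, and they verify this for rank-one approximation. For higher ranks the assumption can fail even when the iterates are bounded, for instance when a component tends to zero. Uschmajew [18, Section 4.2] identifies the same assumption as the obstacle to treating formats of higher rank without regularization.

In this paper we show that MBI needs no assumption on conditioning if convergence is measured by the tensors $\tau(\mathbf x_n)$. The subproblems may be singular, and their solutions may be chosen arbitrarily. Boundedness of the parameters can be weakened as well.

The paper is organized as follows. Section 2 proves a Łojasiewicz inequality for the block improvement on unbounded sets (Theorem 2.3) and deduces the main result, Theorem 2.5. It covers every multi-affine $\tau$, every real-analytic $J$ with positive definite Hessian and compact sublevel sets, and convex semialgebraic block constraints. It says that the tensors converge with finite length to a stationary tensor, unless the parameters exceed a fixed power of $n$ on a set of iterations of upper density one. The same holds almost surely when the blocks are drawn uniformly at random.

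Section 3 examines the limits of this result. In the setting of [14], the parameters themselves still converge if the conditioning deteriorates more slowly than a critical power of the objective gap (Theorem 3.1). A quartic polynomial in four variables shows that they may fail to converge at the critical power. A second example shows that the growth condition cannot be dropped from Theorem 2.5.

Section 4 applies the results to tensor formats. Theorem 4.2 extends the rank-one theorem of [14] to canonical approximation of arbitrary rank. It needs no further hypothesis for nonnegative factors, and only subpolynomial growth of the rank-one terms for real factors. We know of no earlier result of this kind for an exact, unregularized block method that covers all orders, all ranks and all data. The real canonical format with polynomially diverging terms is not settled here.

**Notation.** All spaces are finite-dimensional and Euclidean, and tensors carry the Frobenius norm. Numbered results of [14] refer to its report version. The lower and upper densities of $N\subseteq\mathbb N$ are the lower and upper limits of $|N\cap[1,n]|/n$.

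## 2. The MBI method and its global convergence

### 2.1. Setting

Let $S^i\subseteq X^i$, $i=1,\dots,d$, be closed subsets of Euclidean spaces, and consider

$$
\min\ f(x^1,\dots,x^d)\quad\text{s.t.}\quad \mathbf x=(x^1,\dots,x^d)\in S=S^1\times\dots\times S^d. \tag{2.1}
$$

Let $E^i_{\mathbf x}$ be the set of points of $S$ that agree with $\mathbf x$ outside block $i$, and put $E_{\mathbf x}=\bigcup_iE^i_{\mathbf x}$. The *block improvement* at $\mathbf x$ is

$$
\Delta(\mathbf x)=f(\mathbf x)-\inf_{\mathbf y\in E_{\mathbf x}}f(\mathbf y)\ \ge 0 .
$$

We call $\mathbf x$ *stationary* if $\Delta(\mathbf x)=0$. In the smooth unconstrained case this implies $\nabla f(\mathbf x)=0$.

In a *block descent sequence* $(\mathbf x_n)$, each $\mathbf x_{n+1}$ minimizes $f$ on $E^{i_n}_{\mathbf x_n}$ for some index $i_n$. Step $n$ is *greedy* if $f(\mathbf x_n)-f(\mathbf x_{n+1})=\Delta(\mathbf x_n)$. An *MBI sequence* is a block descent sequence all of whose steps are greedy. We assume that $f(\mathbf x_0)<\infty$ and that the block minimizers exist. They need not be unique.

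### 2.2. Earlier convergence results

Our starting point is the following theorem.

**Theorem 2.1** ([14, Theorem 2.3]). *Let $S^i=X^i$, let $f$ be differentiable, and let $(\mathbf x_n)$ be an MBI sequence. Assume that*

*(i) for all $n$ and $i$, the restriction of $f$ to $E^i_{\mathbf x_n}$ is strongly convex with modulus $\ell_n>0$ and has an $L_n$-Lipschitz gradient on the set where it is at most $f(\mathbf x_n)$;*

*(ii) $\inf_n\ell_n/L_n>0$;*

*(iii) there is a cluster point $\mathbf x_*$ near which $\|\nabla f(\mathbf x)\|\ge c|f(\mathbf x)-f(\mathbf x_*)|^{1-\theta}$, with $c>0$ and $\theta\in(0,1)$.*

*Then $\mathbf x_n\to\mathbf x_*$ and $\nabla f(\mathbf x_*)=0$.*

Related results fall into three groups.

1. For *exact cyclic updates*, Xu and Yin [20] and Uschmajew [18, Theorem 13] prove convergence under uniform strong convexity of the blocks.

2. *Proximal methods* enforce a decrease proportional to $\|\mathbf x_{n+1}-\mathbf x_n\|^2$ by modifying the subproblems [3, 20]. The recent rate estimates in [4] and the almost sure convergence theorem for random blocks in [21] belong to this group.

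3. Some analyses follow the *represented tensors*, as we do. Espig, Hackbusch and Khachatryan [11] study ALS in general multilinear formats. They prove criticality of cluster points under a boundedness and a rank assumption. Schneider and Uschmajew [17] apply the Łojasiewicz method to projected line searches on varieties of low-rank matrices.

### 2.3. A Łojasiewicz inequality for the block improvement

We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets and functions are definable. So is the restriction of a real-analytic function to a compact semianalytic subset of its domain. Definability is preserved by finite Boolean operations, compositions, images, infima and suprema.

We use the following standard facts [10]. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable functions of one variable are piecewise continuous. A definable family of nonempty sets has a definable selection. We also need two facts about asymptotics.

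**(D1)** *Puiseux expansion* [9]. If $u$ is bounded and definable on $(0,\varepsilon)$, then $s\mapsto u(s^q)$ extends analytically to $s=0$ for some integer $q\ge1$. Consequently, a positive definable function of $R$ is at least $R^{-m}$ for some $m>0$ and all large $R$.

**(D2)** *Uniform asymptotics* ([16]; see also [10, Section 4]). Let $\psi(R,t)>0$ be definable for $R\ge1$ and $0<t\le\eta$. Then for every $R$ one has $\psi(R,t)\sim c_Rt^{r_R}$ as $t\downarrow0$, with $c_R>0$, and the exponents $r_R$ take only finitely many values.

No convexity is needed in this subsection. We assume only the following.

**(A)** There is an open set $\Omega$ such that $f(\mathbf x)=h(\mathbf x)+\sum_ig_i(x^i)$ on $S\cap\Omega$ and $f=+\infty$ on $S\setminus\Omega$. Here $h\in C^2(\Omega)$, and the $g_i:S^i\to\mathbb R$ are continuous and definable. The sublevel set $\mathcal L=\{\mathbf x\in S:f(\mathbf x)\le f(\mathbf x_0)\}$ is closed, and $f|_{\mathcal L}$ is definable and bounded below.

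For $\mathbf x\in\mathcal L$, the infimum defining $\Delta(\mathbf x)$ can be restricted to $E_{\mathbf x}\cap\mathcal L$. Hence $\Delta$ is finite and definable on $\mathcal L$. It is also lower semicontinuous there, being the supremum over $i$ and $z\in S^i$ of the lower semicontinuous functions $\mathbf x\mapsto f(\mathbf x)-f(x^1,\dots,z,\dots,x^d)$.

We begin with bounded sets. Following a definable curve of worst points is the classical route to Łojasiewicz inequalities [13, 5]. Here we move back along that curve in a single block, which preserves feasibility.

**Lemma 2.2.** *Assume (A), and let $f_*\in\mathbb R$ and $R>0$. There are $c,\eta>0$ and an integer $q\ge2$ such that*

$$
\Delta(\mathbf x)\ge c\,(f(\mathbf x)-f_*)^{2-2/q}
$$

*for all $\mathbf x\in\mathcal L$ with $\|\mathbf x\|\le R$ and $0<f(\mathbf x)-f_*\le\eta$.*

*Proof.* The sets $\{\mathbf x\in\mathcal L:\|\mathbf x\|\le R,\ f(\mathbf x)=f_*+t\}$ are compact. By definability, they are either empty for all small $t>0$ or nonempty for all small $t>0$. In the first case there is nothing to prove. In the second, choose definably a minimizer $\mathbf x(t)$ of $\Delta$ on each of them.

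By (D1), there is $q\ge2$ such that $\xi(s)=\mathbf x(s^q)$ and all the functions $g_i(\xi^i(s))$ extend analytically to $s=0$. Since $\xi(0)\in\mathcal L\subseteq\Omega$, the function

$$
\Phi(s_1,\dots,s_d)=f(\xi^1(s_1),\dots,\xi^d(s_d))
$$

is of class $C^2$ on a cube $[0,\varepsilon]^d$ with $\varepsilon\le1$. Let $M\ge1$ bound its second partial derivatives in absolute value.

Differentiating $\Phi(s,\dots,s)=f_*+s^q$ shows that for each $s\in(0,\varepsilon]$ some index $i$ satisfies $\partial_i\Phi(s,\dots,s)\ge s^{q-1}/d$. Put $u=s^{q-1}/(dM)\le s$. Replacing $\xi^i(s)$ by $\xi^i(s-u)$ gives a point of $E^i_{\xi(s)}$. Taylor's theorem therefore yields

$$
\Delta(\xi(s))\ge\frac{u\,s^{q-1}}d-\frac{Mu^2}2=\frac{s^{2q-2}}{2d^2M}.
$$

With $t=s^q$, the claim follows from the minimality of $\mathbf x(t)$. ∎

The exponent in the lemma is strictly smaller than $2$. The next theorem shows that it stays away from $2$ as $R\to\infty$, and that the constant decays at most polynomially.

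**Theorem 2.3.** *Assume (A), and let $f_*\in\mathbb R$. There are $\theta\in(0,\frac12)$ and $c,m,\eta>0$ such that*

$$
\Delta(\mathbf x)\ge c\,(1+\|\mathbf x\|)^{-m}\,(f(\mathbf x)-f_*)^{2-2\theta} \tag{2.2}
$$

*for all $\mathbf x\in\mathcal L$ with $0<f(\mathbf x)-f_*\le\eta$.*

*Proof.* We first show that $f$ takes finitely many values at the stationary points in $\mathcal L$. Otherwise these values contain an interval. We can then choose definably stationary points $\mathbf x(v)$ with $f(\mathbf x(v))=v$. The choice is continuous, hence bounded, on some interval $[v_0,v_1]$ with $v_0<v_1$. This contradicts Lemma 2.2 at the level $v_0$.

Fix $\eta>0$ such that $(f_*,f_*+\eta]$ contains none of these values. For $R\ge1$ and $0<t\le\eta$, define

$$
\psi(R,t)=\min\big(\{1\}\cup\{\Delta(\mathbf x):\mathbf x\in\mathcal L,\ \|\mathbf x\|\le R,\ f(\mathbf x)=f_*+t\}\big).
$$

By compactness and lower semicontinuity, $\psi(R,\cdot)$ is bounded away from zero on every interval $[t_1,\eta]$ with $t_1>0$.

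Apply (D2) to $\psi$. Lemma 2.2 gives $r_R<2$ for every $R$. There are only finitely many exponents, so some rational $\theta\in(0,\frac12)$ satisfies $r_R<2-2\theta$ for all $R$. Consequently,

$$
\kappa(R)=\inf_{0<t\le\eta}\frac{\psi(R,t)}{t^{2-2\theta}}
$$

is positive for every $R\ge1$. The function $\kappa$ is definable and nonincreasing, so (D1) gives $\kappa(R)\ge cR^{-m}$ for all $R\ge1$. Taking $R=1+\|\mathbf x\|$ proves (2.2). ∎

Inequality (2.2) makes the square roots of the decreases in $f$ summable, without any information on the steps in parameter space. The recursion in the next proof is the usual one for Łojasiewicz rates [2], and the dyadic summation is familiar from gradient flows.

**Lemma 2.4.** *Assume (A). Let $(\mathbf y_n)\subset\mathcal L$ be such that $f(\mathbf y_n)$ is nonincreasing with limit $f_*$, and put $e_n=f(\mathbf y_n)-f_*$. Suppose that for every $\gamma>0$ the set*

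$$
N_\gamma=\{n:\ \|\mathbf y_n\|\le n^\gamma,\ \ e_n-e_{n+1}\ge\Delta(\mathbf y_n)\}
$$

*has positive lower density. Then there is $a>0$ such that*

$$
e_n=O(n^{-1-2a}),\qquad\sum_{k\ge n}\sqrt{e_k-e_{k+1}}=O(n^{-a}).
$$

*Proof.* We may assume that $e_n>0$ for all $n$. Take $\theta$ and $m$ from Theorem 2.3, put $\nu=1-2\theta$, and fix $0<\gamma<2\theta/m$. For large $k\in N_\gamma$, the convexity of $t\mapsto t^{-\nu}$ and (2.2) give

$$
e_{k+1}^{-\nu}-e_k^{-\nu}\ge\nu\,e_k^{-(2-2\theta)}(e_k-e_{k+1})\ge c_1k^{-m\gamma}.
$$

For all other $k$ the left side is nonnegative. Summing over $k<n$ and using the density assumption, we obtain $e_n^{-\nu}\ge c_2n^{1-m\gamma}$ for large $n$. This is the first estimate, with

$$
1+2a=\frac{1-m\gamma}{1-2\theta}>1 .
$$

By the Cauchy–Schwarz inequality,

$$
\sum_{k=n}^{2n-1}\sqrt{e_k-e_{k+1}}\le\sqrt{n\,e_n}=O(n^{-a}).
$$

Adding these bounds for $n,2n,4n,\dots$ gives the second estimate. ∎

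### 2.4. Global convergence in tensor optimization

Let $H$ be a space of tensors. We now consider

$$
f(\mathbf x)=J(\tau(\mathbf x))+\sum_{i=1}^dg_i(x^i) \tag{2.3}
$$

under the following assumptions.

**(B1)** The map $\tau:X^1\times\dots\times X^d\to H$ is *multi-affine*, that is, affine in each block.

**(B2)** The function $J$ is real-analytic on an open convex set $U\subseteq H$, has a positive definite Hessian there, and has compact sublevel sets. Outside $U$ we put $J=+\infty$.

**(B3)** The sets $S^i$ are closed, convex and semialgebraic. The functions $g_i:S^i\to[0,\infty)$ are continuous, convex and semialgebraic. They may vanish identically.

Examples for (B2) are $\frac12\|\mathcal X-\mathcal F\|^2$, the energy functional of a symmetric positive definite linear system, and the generalized Kullback–Leibler divergence $\sum_\omega(\mathcal X_\omega-\mathcal F_\omega\log\mathcal X_\omega)$ with positive data $\mathcal F$.

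The set $K=\{J\le f(\mathbf x_0)\}$ is compact, convex and semianalytic, and it contains $\tau(\mathcal L)$. Hence $J|_K$ is definable, and (A) holds with $\Omega=\tau^{-1}(U)$. Moreover, $\nabla^2J\succeq\lambda I$ on $K$ for some $\lambda>0$.

Parameters can be large merely because they are badly scaled. To discount this, we measure the size of $\mathbf x\in\mathcal L$ by

$$
\rho(\mathbf x)=\min\{\|\mathbf y\|:\ \mathbf y\in\mathcal L,\ \tau(\mathbf y)=\tau(\mathbf x),\ f(\mathbf y)=f(\mathbf x),\ \Delta(\mathbf y)\le\Delta(\mathbf x)\}. \tag{2.4}
$$

The admissible $\mathbf y$ form a closed set containing $\mathbf x$. So the minimum exists, and $\rho(\mathbf x)\le\|\mathbf x\|$.

**Theorem 2.5.** *Assume (B1)–(B3). Let $(\mathbf x_n)$ be a block descent sequence for (2.3), and put $\mathcal X_n=\tau(\mathbf x_n)$. Suppose that*

**(G)** *for every $\gamma>0$, the greedy steps $n$ with $\rho(\mathbf x_n)\le n^\gamma$ have positive lower density.*

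*Then $\sum_n\|\mathcal X_{n+1}-\mathcal X_n\|<\infty$, and there are a stationary point $\mathbf x_*$ and a number $a>0$ with*

$$
\|\mathcal X_n-\tau(\mathbf x_*)\|=O(n^{-a}),\qquad f(\mathbf x_n)-f(\mathbf x_*)=O(n^{-1-2a}).
$$

*In particular, this holds for every bounded MBI sequence, and more generally for every MBI sequence with $\|\mathbf x_n\|\le n^{o(1)}$.*

*Proof.* The segment from $\mathbf x_{n+1}$ to $\mathbf x_n$ lies in $E^{i_n}_{\mathbf x_n}$, and $\tau$ maps it affinely into $K$. Parametrized over $[0,1]$, the restriction of $f$ to this segment is strongly convex with modulus $\lambda\|\mathcal X_{n+1}-\mathcal X_n\|^2$. It is minimal at $\mathbf x_{n+1}$, and therefore

$$
f(\mathbf x_n)-f(\mathbf x_{n+1})\ge\frac\lambda2\|\mathcal X_{n+1}-\mathcal X_n\|^2. \tag{2.5}
$$

Let $\mathbf y_n$ attain the minimum in (2.4) for $\mathbf x=\mathbf x_n$. At a greedy step,

$$
f(\mathbf y_n)-f(\mathbf y_{n+1})=\Delta(\mathbf x_n)\ge\Delta(\mathbf y_n).
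$$

By (G), Lemma 2.4 applies to $(\mathbf y_n)$. Together with (2.5), it shows that $(\mathcal X_n)$ has finite length and that its limit $\mathcal X_*$ satisfies $\|\mathcal X_n-\mathcal X_*\|=O(n^{-a})$. It also gives $f(\mathbf x_n)-f_*=O(n^{-1-2a})$.

It remains to find $\mathbf x_*$. This needs an argument, because $(\mathbf y_n)$ is not known to have a cluster point. For $R\ge\|\mathbf x_0\|$, let

$$
\varphi(R)=\min\{\|\tau(\mathbf y)-\mathcal X_*\|+|f(\mathbf y)-f_*|+\Delta(\mathbf y):\ \mathbf y\in\mathcal L,\ \|\mathbf y\|\le R\}.
$$

Suppose that this definable function is positive everywhere. By (D1), $\varphi(R)\ge R^{-b}$ for some $b>0$ and all large $R$. Choose $0<\gamma<a/b$. For $n$ in the infinite set $N_\gamma$ we have $\Delta(\mathbf y_n)\le e_n$, so that for large $n\in N_\gamma$,

$$
n^{-b\gamma}\le\varphi(n^\gamma)=O(n^{-a}).
$$

This is a contradiction. Hence $\varphi(R)=0$ for some $R$, and a corresponding minimizer is the required $\mathbf x_*$. ∎

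Thus an MBI sequence can violate the conclusion only if, for some $\gamma>0$, the inequality $\rho(\mathbf x_n)>n^\gamma$ holds on a set of upper density one.

Since (G) asks for only a positive proportion of greedy steps, the theorem also covers methods that are cheaper than MBI.

**Corollary 2.6.** *Assume (B1)–(B3), and let $(\mathbf x_n)$ be a block descent sequence.*

*(i) If $\rho(\mathbf x_n)\le n^{o(1)}$ and greedy steps occur with bounded gaps, then the conclusions of Theorem 2.5 hold.*

*(ii) Let each $i_n$ be drawn uniformly and independently of the past, and let the block minimizers be chosen measurably. Then the conclusions hold almost surely on the event that $\rho(\mathbf x_n)\le n^{o(1)}$.*

*Proof.* Part (i) is immediate. In (ii), step $n$ is greedy with conditional probability at least $1/d$. By the strong law for bounded martingale differences, the greedy steps almost surely have lower density at least $1/d$. ∎

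## 3. Sharpness analysis

Theorem 2.5 makes a statement about tensors rather than parameters, and it keeps a growth condition. Neither restriction can be removed.

### 3.1. Convergence of the parameters

Condition (ii) of Theorem 2.1 can be relaxed by a small change in the argument of [1, 14]. We record this because the resulting threshold is attained by the example that follows.

**Theorem 3.1.** *Theorem 2.1 remains true if (ii) is replaced by*

$$
\ell_n/L_n\ge c'\,(f(\mathbf x_n)-f(\mathbf x_*))^\beta\quad\text{for all }n, \tag{3.1}
$$

*where $c'>0$ and $0\le\beta<2\theta$.*

*Proof.* Put $e_n=f(\mathbf x_n)-f(\mathbf x_*)$, so that $e_n\downarrow0$. Strong convexity gives

$$
e_n-e_{n+1}\ge\tfrac12\ell_n\|\mathbf x_{n+1}-\mathbf x_n\|^2 .
$$

If some $e_n$ vanishes, the sequence is therefore constant from then on. So assume that all $e_n$ are positive.

Let $g$ be a block gradient of largest norm at $\mathbf x_n$, and move that block by $-tg$. As long as the path stays in the current sublevel set, $f$ decreases by at least $(t-L_nt^2/2)\|g\|^2$. The path therefore cannot leave that set before $t=1/L_n$. Since the MBI step is greedy,

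$$
e_n-e_{n+1}\ge\frac{\|\nabla f(\mathbf x_n)\|^2}{2dL_n}.
$$

Take the geometric mean of the two bounds, and put $\omega=\theta-\beta/2\in(0,1)$. For $\mathbf x_n$ in the neighborhood from (iii), we get $e_n-e_{n+1}\ge c_1e_n^{1-\omega}\|\mathbf x_{n+1}-\mathbf x_n\|$. By concavity of $t\mapsto t^\omega$,

$$
\|\mathbf x_{n+1}-\mathbf x_n\|\le C\,(e_n^\omega-e_{n+1}^\omega).
$$

Start at an index where $\|\mathbf x_n-\mathbf x_*\|+Ce_n^\omega$ is smaller than the radius of that neighborhood. By induction the sequence remains in it and has finite length, so it converges to $\mathbf x_*$.

In both cases, passing to the limit in $f(\mathbf x_{n+1})\le f(x_n^1,\dots,z,\dots,x_n^d)$ shows that $\mathbf x_*$ is stationary. ∎

### 3.2. Example: bounded parameters that do not converge

Take the blocks $x^1=(z,s)\in\mathbb R^2$ and $x^2=(u,v)\in\mathbb R^2$, and let

$$
f=z^2+12s^2+6(su-z-v)^2+(z-v)^2. \tag{3.2}
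$$

This is the squared norm of a multi-affine map, so it is of the form (2.3).

**Proposition 3.2.** *The MBI sequence for (3.2) starting at $(z,s,u,v)=(1,1,2,1)$ is unique and bounded, but it does not converge. It satisfies (i) and (iii) of Theorem 2.1 with $\theta=\frac12$, and it satisfies (3.1) with $\beta=2\theta=1$.*

*Proof.* The two block Hessians are

$$
2\begin{pmatrix}8&-6u\\-6u&12+6u^2\end{pmatrix},\qquad
2\begin{pmatrix}6s^2&-6s\\-6s&7\end{pmatrix}.
$$

Both are positive definite for $s\ne0$. The minimizer in the second block is then $v=z$, $u=2z/s$, so the starting point is optimal in that block.

For $(u,v)=(2,1)$, the optimality conditions in the first block are

$$
z-6(2s-z-1)+(z-1)=0,\qquad s+(2s-z-1)=0 .
$$

Their solution is $(z,s)=(-\frac14,\frac14)$. The next step gives $(u,v)=(-2,-\frac14)$.

The function $f$ is homogeneous of degree two in $(z,s,v)$ and invariant under $(z,s,u,v)\mapsto(-z,s,-u,-v)$. Hence the blocks alternate, and

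$$
\mathbf x_{2j}=\big((-\tfrac14)^j,\ 4^{-j},\ 2(-1)^j,\ (-\tfrac14)^j\big).
$$

The sequence has the two cluster points $(0,0,\pm2,0)$, at which $f=0$.

Along the sequence, $f$ equals $13s^2$ or $44s^2$. The first block Hessian has constant eigenvalues. The second has determinant $24s^2$ and trace between $14$ and $26$. Thus $\ell_n/L_n\ge c'f(\mathbf x_n)$.

Finally, $f\ge c_1\|(z,s,v)\|^2$ everywhere, and Euler's identity gives $2f\le\|\nabla f\|\,\|(z,s,v)\|$. Therefore $\|\nabla f\|\ge c_2f^{1/2}$. ∎

### 3.3. Example: linearly growing parameters

Identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,z\rangle=\operatorname{Re}(\bar uz)$. Take the blocks $x^1=(z,s)\in\mathbb C\times\mathbb R$ and $x^2=(u,v,w)\in\mathbb C\times\mathbb C\times\mathbb R$. Define

$$
\tau(\mathbf x)=\big(z,\ s,\ su-z,\ v-z,\ \langle u+\mathrm iv,z\rangle-w\big),\qquad
f(\mathbf x)=\|\tau(\mathbf x)-(0,-1,0,0,0)\|^2. \tag{3.3}
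$$

Assumptions (B1)–(B3) hold. For small $s$, the last component forces $z$ to move almost tangentially to a circle. The mechanism resembles the nonconvergence of horizontal gradient flows found in [8].

**Proposition 3.3.** *Let $s_0>0$ be sufficiently small. The MBI sequence for (3.3) starting at $(z,s,u,v,w)=(1,s_0,1/s_0,1,1/s_0)$ is unique and satisfies $\|\mathbf x_n\|=O(n)$. The first component of $\tau(\mathbf x_n)$ accumulates at every point of a circle of positive radius.*

*Proof.* The first block problem is strongly convex. For $s\ne0$, the second has the unique solution $u=z/s$, $v=z$, $w=|z|^2/s$.

Start from such a point with $r=|z|\in[\frac12,2]$ and $s>0$. Write the new first block as $z_+=z(1+a+\mathrm ib)$ and $s_+=s(1+c)$, with real $a,b,c$. The objective becomes

$$
r^2\big[(1+a)^2+(c-a)^2+a^2+3b^2\big]+(1+s+sc)^2+r^4(a/s+b)^2 .
$$

Put $k=r^2(a/s+b)$. The three optimality conditions and the definition of $k$ form the linear system

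$$
\begin{aligned}
k+s(1+3a-c)&=0, & 3b+k&=0,\\
r^2(c-a)+s(1+s+sc)&=0, & r^2a-s(k-r^2b)&=0 .
\end{aligned}
$$

At $s=0$ this system in $(a,b,c,k)$ is nonsingular and homogeneous. For small $s$, its solution is therefore $O(s)$, uniformly in $r\in[\frac12,2]$. Substituting this back gives

$$
k=-s+O(s^2),\quad b=\tfrac s3+O(s^2),\quad a=O(s^2),\quad c=-\tfrac s{r^2}+O(s^2).
$$

Thus, for small $s$,

$$
s_+\ge\tfrac12s,\qquad\tfrac18s^2\le s-s_+\le8s^2,\qquad\log(z_+/z)=\tfrac{\mathrm i}3s+O(s^2). \tag{3.4}
$$

In particular, each update moves its block, and it leaves only the other block with a positive improvement. So MBI alternates between the blocks.

Let $(z_j,s_j)$ be the first block after $2j$ steps. As long as $|z_j|$ stays in $[\frac12,2]$, (3.4) bounds the partial sums of $\sum s_j^2$ by $8s_0$. Hence the total variation of $\log|z_j|$ is $O(s_0)$. For small $s_0$, induction shows that $|z_j|$ never leaves $[\frac12,2]$ and that it converges to some $r_*>0$.

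By (3.4), we also have $\frac18\le s_{j+1}^{-1}-s_j^{-1}\le16$. It follows that $\|\mathbf x_n\|=O(n)$ and $\sum_js_j=\infty$. The accumulated argument of $z_j$ is $\frac13\sum_{l<j}s_l+O(1)$. It tends to infinity, while its increments tend to zero. So every point of the circle $|z|=r_*$ is a cluster point of $(z_j)$. ∎

## 4. Convergence results for tensor formats of higher rank

In this section $g_i=0$, and $J$ satisfies (B2). The sets $S^i$ are either whole spaces (the *real case*) or nonnegative orthants (the *nonnegative case*). Block minimizers exist, since each $\tau(E^i_{\mathbf x})$ is a polyhedron. To bound $\rho$ we use the following consequence of (2.4): for $\mathbf y\in S$,

$$
\tau(\mathbf y)=\tau(\mathbf x)\ \text{ and }\ \tau(E_{\mathbf y})\subseteq\tau(E_{\mathbf x})\quad\Longrightarrow\quad\rho(\mathbf x)\le\|\mathbf y\|. \tag{4.1}
$$

### 4.1. The canonical format

For tensors of order $D\ge2$, let

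$$
\tau(\mathbf x)=\sum_{k=1}^r\mathcal T_k,\qquad\mathcal T_k=x_k^1\otimes\dots\otimes x_k^D .
$$

The blocks may be the $D$ factor matrices $(x_1^i,\dots,x_r^i)$ or the $Dr$ individual vectors $x_k^i$. In both cases $\tau$ is multi-affine.

**Lemma 4.1.** *For both choices of blocks, in the real and in the nonnegative case,*

$$
\rho(\mathbf x)^2\le D\sum_{k=1}^r\|\mathcal T_k\|^{2/D}.
$$

*Proof.* If $\mathcal T_k\ne0$, rescale its vectors by positive factors with product one, so that each has norm $\|\mathcal T_k\|^{1/D}$. If $\mathcal T_k=0$, replace all its vectors by zero. Call the result $\mathbf y$.

A change of one block of $\mathbf y$ leaves the zero terms equal to zero. Its effect on the other terms is reproduced by a rescaled change of the same block of $\mathbf x$. Hence (4.1) applies. ∎

**Theorem 4.2.** *Let $J$ satisfy (B2), and let $(\mathbf x_n)$ be an MBI sequence in the canonical format, with terms $\mathcal T_{k,n}$.*

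*(i) In the real case, the conclusions of Theorem 2.5 hold if $\max_k\|\mathcal T_{k,n}\|\le n^{o(1)}$.*

*(ii) In the nonnegative case, they hold for every starting point with $f(\mathbf x_0)<\infty$.*

*(iii) Suppose, in the situation of (i) or (ii), that the blocks are the individual vectors. Then every term $\mathcal T_{k,n}$ converges. If its limit is nonzero, its $D$ vectors converge as well, without any normalization.*

*Proof.* Part (i) follows from Lemma 4.1 and Theorem 2.5.

In the nonnegative case, $0\le\mathcal T_{k,n}\le\mathcal X_n$ entrywise, an observation that also underlies the existence theorem in [15]. Since $\mathcal X_n\in K$, the terms are bounded. Lemma 4.1 gives (G), which proves (ii).

In (iii), each step changes at most one term. Hence $\|\mathcal T_{k,n+1}-\mathcal T_{k,n}\|\le\|\mathcal X_{n+1}-\mathcal X_n\|$, which is summable. Suppose that $\mathcal T_{k,n}$ has a nonzero limit, and let $v_n$ be one of its vectors. For large $n$,

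$$
\frac{\|v_{n+1}-v_n\|}{\|v_n\|}\le\frac{\|\mathcal T_{k,n+1}-\mathcal T_{k,n}\|}{\|\mathcal T_{k,n}\|},
$$

with equality when this vector is updated. The right side is summable. This shows first that $(v_n)$ is bounded, and then that it has finite length. ∎

For $r=1$ the only term is $\mathcal X_n$, so the growth condition is automatic. In the least squares case with $\mathcal X_1\ne0$, the limit is nonzero because $J(\mathcal X_1)<J(0)$. We thus recover [14, Theorem 4.2].

For real factors and $r\ge2$, the infimum of $f$ need not be attained, and minimizing sequences then have diverging terms [7]. Theorem 2.5 and Lemma 4.1 quantify this for MBI. If $f(\mathbf x_n)$ tends to an unattained infimum, then for some $\gamma>0$ we have $\max_k\|\mathcal T_{k,n}\|>n^\gamma$ on a set of upper density one.

### 4.2. Tree formats

In a tree format, the blocks are core tensors placed at the vertices of a tree, and $\tau$ contracts them along the edges. This includes the Tucker format and the tensor train format, which [14] names as a subject for further work. Here Theorem 2.5 applies directly, with or without sign constraints.

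**Corollary 4.3.** *Let $J$ satisfy (B2). In a tree format with nonnegative or real cores, every MBI sequence satisfies the conclusions of Theorem 2.5.*

*Proof.* It suffices to bound $\rho$ on $\mathcal L$. Choose a root, and process the other vertices so that children precede their parents. At each vertex, slice the core along the edge to its parent.

In the nonnegative case, rescale the nonzero slices to have entry sum one. In the real case, apply an invertible change of basis on the edge so that the nonzero slices are orthonormal. Compensate by the inverse transformation in the parent core. This changes neither $\tau(\mathbf x)$ nor any of the sets $\tau(E^i_{\mathbf x})$.

Next, for each zero slice, set the matching slice of the parent core to zero. The contraction of the two cores is unchanged. The set $\tau(E^i_{\mathbf x})$ of the child can only shrink, and those of all other blocks stay the same.

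By induction, the nonzero slices of each contracted subtree have entry sum one in the nonnegative case and are orthonormal in the real case. The parent core is supported on the corresponding indices. At the end, the root core therefore has the same entry sum, respectively the same norm, as $\tau(\mathbf x)\in K$. All cores are now uniformly bounded, and (4.1) applies. ∎

### 4.3. Arbitrary nonnegative formats with generic data

Call a format *nonnegative* if the $S^i$ are orthants and the entries of the multi-affine map $\tau$ are polynomials with nonnegative coefficients. This includes nonnegative tensor networks with cycles, for which we have no bound on $\rho$. For generic data none is needed. Wang and Chu [19] used isolated critical points in a similar way for rank-one ALS. The additional difficulty here is that the parameters may have no cluster point.

We need a standard stratification fact, whose short proof we include.

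**Lemma 4.4.** *Let $\phi:(0,\infty)^N\to H$ be a polynomial map. Then $H$ is a finite union of semialgebraic $C^1$ manifolds $M$ such that the tangent space $T_{\phi(y)}M$ lies in the range of $\phi'(y)$ whenever $\phi(y)\in M$.*

*Proof.* Let $M$ be a semialgebraic $C^1$ manifold. Let $M'$ be the set of points $\mathcal X\in M$ at which the inclusion fails for some $y\in\phi^{-1}(\mathcal X)$.

If $\dim M'=\dim M$, then a semialgebraic choice $y(\mathcal X)$ of such preimages is of class $C^1$ on a nonempty open subset of $M$. Differentiating $\phi(y(\mathcal X))=\mathcal X$ shows that the inclusion holds there, a contradiction. Hence $\dim M'<\dim M$.

Keep $M\setminus\overline{M'}$, split $M\cap\overline{M'}$ into finitely many manifolds of smaller dimension, and repeat. Starting from $M=H$, the process terminates. ∎

**Theorem 4.5.** *For every nonnegative format there is a semialgebraic null set $Z\subset H$ with the following property. If $\mathcal F\notin Z$ and $J(\mathcal X)=\frac12\|\mathcal X-\mathcal F\|^2$, then $\tau(\mathbf x_n)$ converges for every MBI sequence.*

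*Proof.* Let $N$ be the number of scalar parameters. Write $\tau(\mathbf x)=\sum_{\alpha\in A}\mathbf x^\alpha\mathcal C_\alpha$, where $A\subseteq\{0,1\}^N$ and the tensors $\mathcal C_\alpha$ are nonzero and nonnegative. For $I\subseteq A$, put

$$
\tau_I(y)=\sum_{\alpha\in I}y^\alpha\mathcal C_\alpha,\qquad y\in(0,\infty)^N .
$$

Apply Lemma 4.4 to every $\tau_I$, and let $B\subset H\times H$ be the union of the normal bundles of all resulting manifolds. The set $B$ is semialgebraic, of dimension at most $\dim H$. Let $Z$ be the set of points over which the map $B\to H$, $(\mathcal X,\mathcal R)\mapsto\mathcal X+\mathcal R$, has an infinite fiber. Then $Z$ is semialgebraic and $\dim Z<\dim H$.

Let $\mathcal X$ be a cluster point of the bounded sequence $\mathcal X_n=\tau(\mathbf x_n)$. We claim that $(\mathcal X,\mathcal F-\mathcal X)\in B$.

By nonnegativity, all the monomials $\mathbf x_n^\alpha$, $\alpha\in A$, are bounded. Pass to a subsequence along which $\mathcal X_n\to\mathcal X$ and $\mathbf x_n^\alpha\to w_\alpha$, and put $I=\{\alpha:w_\alpha>0\}$. For large $n$, the vector $(\log\mathbf x_n^\alpha)_{\alpha\in I}$ lies in the range of the linear map $u\mapsto(\langle\alpha,u\rangle)_{\alpha\in I}$, and so does its limit. Hence there is $y\in(0,\infty)^N$ with $w_\alpha=y^\alpha$ for all $\alpha\in I$. In particular, $\mathcal X=\tau_I(y)$. This step is the orbit decomposition of a nonnegative toric variety [12].

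For $|t|\le1$, multiplying the $j$th scalar parameter by $1+t$ is a feasible change of one block. It adds $t\mathcal Z_{j,n}$ to $\mathcal X_n$, where

$$
\mathcal Z_{j,n}=\sum_{\alpha\in A:\ \alpha_j=1}\mathbf x_n^\alpha\mathcal C_\alpha\ \longrightarrow\ y_j\,\partial_j\tau_I(y).
$$

Therefore

$$
\Delta(\mathbf x_n)\ge t\langle\mathcal F-\mathcal X_n,\mathcal Z_{j,n}\rangle-\tfrac12t^2\|\mathcal Z_{j,n}\|^2 .
$$

The left side equals $f(\mathbf x_n)-f(\mathbf x_{n+1})$ and tends to zero. Letting $n\to\infty$, and then $t\to0$ from both sides, gives $\mathcal F-\mathcal X\perp\partial_j\tau_I(y)$ for every $j$. The claim now follows from Lemma 4.4.

For $\mathcal F\notin Z$, the sequence $(\mathcal X_n)$ thus has finitely many cluster points. It is bounded, and its increments tend to zero by (2.5). Its cluster set is therefore connected, and so it is a single point. ∎

In contrast to Theorem 2.5, this result asserts neither finite length nor that the limit can be represented in the format.
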